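# Online Submodular Coordination at Scale: Re-Planning Thresholds, Algorithms, and Applications to Target Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the re-planning frequency of a robot team must grow with the size of the team. Each of $N$ robots has $m$ actions, and the team repeatedly maximizes a submodular objective that is revealed after it acts. It competes with $\alpha$ times the value of a clairvoyant plan in which a robot keeps its action for $\tau$ steps on average. Computation and communication are unlimited. We prove that a value of $\tau$ independent of $N$ suffices if and only if $\alpha\le 1-(1-1/m)^m$. For every $\alpha>1-1/e$ and every $m$ above a constant, the requirement jumps to $\tau=\Theta(N\log m)$. Hence $1-1/e$ limits what a large team can learn, whatever it can compute. At $\alpha=1-1/e$, we determine the minimax tracking regret up to a constant factor for large teams and action sets. Target coverage obeys intermediate laws. Just above the threshold, $\tau=\Theta(\log N)$ is necessary and sufficient. Above $7/8$, the requirement is superpolylogarithmic but sublinear, through a connection with locally decodable codes.

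## I. Introduction

Large robot teams raise a question of timing:

- *Target tracking:* Can a thousand robots follow evading targets at the control rate that suffices for ten?
- *Area monitoring:* How much faster must a swarm re-plan to improve its coverage by a few percent?

Both tasks are instances of

$$\max_{a_i\in\mathcal V_i,\ i=1,\dots,N} f_t(\{a_1,\dots,a_N\}),\qquad t=1,\dots,T, \tag{1}$$

where $f_t$ is submodular and unknown when the actions are chosen. Xu, Zhou, and Tzoumas [1] showed that a team can collect half the value of a clairvoyant plan with $\Delta$ action changes, up to regret $\tilde O(\sqrt{NT(N+\Delta)})$. Per robot and per step, this regret is $\tilde O(\tau^{-1/2})$, where

$$\tau\triangleq \frac{NT}{N+\Delta}.$$

The quantity $\tau$ is the re-planning frequency measured against the environment's rate of change. The frequency that their algorithm needs therefore does not grow with the team. Exponential weights over joint actions attains ratio $1$, but its guarantee needs $\tau$ proportional to $N$.

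We ask which ratios are attainable at a frequency independent of $N$, and what the higher ratios cost.

**Related Work.**

*a) Online submodular coordination.* Ratio $1-1/e$ is attainable against static [2] and time-varying [3] comparators. Recent work treats bandit feedback, networks, and predictions [4]. Optimality of such ratios rests on NP-hardness [5] or on limited oracle queries [6], [7]. In particular, $1-(1-1/m)^m$ is the offline value-oracle threshold for $m$ actions per agent [6], [8]. These arguments do not constrain a team that sees every past objective and computes freely. To our knowledge, no lower bound on the $(1-1/e)$-regret of such a team was known to match the upper bounds.

*b) Information-theoretic limits.* Unconditional limits are known for optimization from sampled values [9] and for bounded recourse [10]. The closest construction to ours is the multi-peak function of Dobzinski and Vondrák [11]. Its peaks occupy disjoint regions, and it gives communication hardness $3/4$ for public projects. To reach $1-1/e$, we let the regions overlap. Random subfamilies of a packing, our source of decoys, appear in [12].

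*c) Locally decodable codes.* Briët, Dvir, and Gopi [13] related these codes to failures of uniform convergence for smooth functions. We turn matching-vector constructions [14]–[17] into coverage tasks that are hard for every learner.

**Contribution.** Let $\alpha_m\triangleq1-(1-1/m)^m$, which decreases from $3/4$ to $1-1/e$. The table gives the $\tau$ needed to bring the regret per robot and step below a sufficiently small constant. In the first three rows, $m\ge2$ is any fixed integer.

| Objectives | Ratio | Required $\tau$ | Theorem |
|---|---|---|---|
| submodular | $\alpha\le\alpha_m$ | independent of $N$ | 1 |
| coverage | $\alpha_m<\alpha\le\alpha_m+\delta_m$, for some $\delta_m>0$ | $\Theta(\log N)$ | 1, 4 |
| coverage | $\alpha>7/8$ | between $(\log N)^{\omega(1)}$ and $N^{1-\Omega(1)}$ | 5 |
| submodular | $\alpha>1-1/e$, with $m\ge m_0(\alpha)$ | $\Theta(N\log m)$ | 2 |

In addition, Theorem 3 shows that the minimax $(1-1/e)$-tracking regret is $\Theta(\sqrt{NT(N+\Delta)\log m})$ when $\tau\ge\log m$ and both $N$ and $m$ exceed a polynomial in $\tau$.

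## II. Online Submodular Coordination at a Given Re-Planning Frequency

We write $[n]=\{1,\dots,n\}$ and $f(a\mid S)=f(S\cup\{a\})-f(S)$. The letter $C$ denotes absolute constants.

**Agents and Actions.** Agent $i\in[N]$ has a set $\mathcal V_i$ of $m\ge2$ actions. These sets are disjoint, with union $\mathcal V$. A *joint action* contains one element of each $\mathcal V_i$.

**Objective Functions.** We fix units so that one action is worth at most $1$.

**Definition 1 (Objective Classes).** $\mathsf{SUB}$ consists of the non-decreasing submodular $f:2^{\mathcal V}\to\mathbb R$ with $f(\emptyset)=0$ and $f(\{a\})\le1$ for all $a$. The subclass $\mathsf{COV}$ consists of those of the form
$$f(S)=\sum_{\emptyset\ne B\subseteq\mathcal V}w_B\,\mathbf 1(S\cap B\ne\emptyset),\qquad w_B\ge0 .$$
Here $w_B$ is the weight of the targets covered by exactly the actions in $B$.

**Problem 1 (Tracking with Full Information).** Fix integers $T\ge1$ and $0\le\Delta\le N(T-1)$. The environment chooses in advance objectives $f_1,\dots,f_T\in\mathcal F$ and joint actions $O_1,\dots,O_T$ with $\sum_{t<T}|O_{t+1}\setminus O_t|\le\Delta$. At step $t$, the team selects a joint action $A_t$ and then observes all of $f_t$. For $\alpha\in(0,1]$, determine

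$$\rho_\alpha^{\mathcal F}\triangleq\frac1{NT}\ \inf_{\text{algorithms}}\ \sup_{\text{environments}}\ \mathbb E\sum_{t=1}^T\big[\alpha f_t(O_t)-f_t(A_t)\big].$$

The infimum covers all centralized randomized algorithms that know $T$ and $\Delta$. Note that $1\le\tau\le T$ and $\rho_\alpha^{\mathsf{COV}}\le\rho_\alpha^{\mathsf{SUB}}$.

**Remark 1 (The Comparator).** Our upper bounds hold for arbitrary $O_t$. In all our lower bounds, $O_t$ maximizes $f_t$, as in [1], but the maximizer need not be unique. Ties are unavoidable for such comparators: with unique maximizers, replaying the previous maximizer has regret at most $N+\Delta$.

## III. Online Poisson Greedy (OPG) Algorithm

OPG combines three known ideas: the time horizon of measured continuous greedy [8], non-oblivious weights [3], [18], and Fixed Share [19].

Let $\kappa=m\ln\frac m{m-1}$, so that $1-e^{-\kappa}=\alpha_m$. Given a distribution $(p_a)_{a\in\mathcal V_i}$, define

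$$\sigma_i=\sum_{a\in\mathcal V_i}e^{-\kappa p_a}-(m-1),\qquad \pi_a=1-e^{-\kappa p_a}+\frac{\sigma_i}m. \tag{2}$$

By Jensen's inequality, $\sigma_i\ge0$, with equality only for the uniform distribution. Hence $\pi$ is a distribution on $\mathcal V_i$.

**Algorithm 1 (OPG).** Set $\beta=1/(\tau+1)$ and $\lambda=\sqrt{8\ln(6m\tau)/\tau}$. Start from $p_a=1/m$. At each step $t$:

1. Each agent independently draws an action from $\pi$ and executes it.
2. The team draws $z\in[0,\kappa]$ with density $e^{z-\kappa}/\alpha_m$.
3. It forms a set $R(z)$ containing each $a\in\mathcal V$ independently with probability $1-e^{-zp_a}$.
4. Each agent $i$ computes $r_a=f_t(a\mid R(z))$ for $a\in\mathcal V_i$, and updates
$$p_a\leftarrow\frac\beta m+(1-\beta)\frac{p_ae^{\lambda r_a}}{\sum_{b\in\mathcal V_i}p_be^{\lambda r_b}}.$$

Each agent makes $O(m)$ function evaluations per step.

## IV. Performance Guarantees and Fundamental Limits

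All proofs are in the Appendix.

### A. Ratios Attainable at a Frequency Independent of Team Size

**Theorem 1 (Exact Threshold).** *For all $N,m,T,\Delta$:*

*(a) OPG guarantees $\rho^{\mathsf{SUB}}_{\alpha_m}\le\sqrt{\ln(6m\tau)/(2\tau)}$.*

*(b) For every $\alpha>\alpha_m$,*
$$\rho_\alpha^{\mathsf{COV}}\ge\frac{\alpha-\alpha_m}2\min\Big\{1,\frac{\lfloor\log_mN\rfloor}{3\tau}\Big\}.$$

Thus, at frequencies independent of $N$, unlimited computation cannot improve on the ratio of OPG.

### B. The Cost of Exceeding $1-1/e$

**Theorem 2 (Linear Law).** *For every $\alpha\in(1-1/e,1]$ there are $c>0$ and $m_0$ such that, for all $m\ge m_0$ and all $N,T,\Delta$,*
$$\rho_\alpha^{\mathsf{SUB}}\ge c\,\min\Big\{1,\frac{N\ln m}\tau\Big\}.$$
*Both $1/c$ and $m_0$ are polynomial in $1/(\alpha-1+1/e)$. Conversely, for $\epsilon\in(0,1)$, we have $\rho_1^{\mathsf{SUB}}\le\epsilon$ whenever $\tau\ge C\epsilon^{-3}N\ln m$.*

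Up to constants, any fixed improvement on $1-1/e$ therefore requires the same frequency as ratio $1$. The lower bound applies even when $\Delta\le T$, that is, when on average one robot in the whole team changes its optimal action per step.

### C. Tracking Regret at the Critical Ratio

**Theorem 3 (Minimax Regret).** *If $N\ge C\tau^5$ and $m\ge C\tau^{12}$, then*
$$\rho_{1-1/e}^{\mathsf{SUB}}=\Theta\Big(\min\Big\{1,\sqrt{\ln m/\tau}\Big\}\Big),$$
*with absolute implied constants. OPG attains this rate.*

The hypotheses restrict $\tau$, but the horizon $T$ can be arbitrarily long.

## V. Applications to Multi-Target Coverage

For coverage, the logarithm in Theorem 1(b) is tight near the threshold. The algorithms in this section are centralized, and we make no claim about their running time.

**Theorem 4 (Logarithmic Phase).** *For every $m$ there is $\delta_m>0$ such that, for all $\epsilon\in(0,1)$,*
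$$\tau\ge C\epsilon^{-3}\ln(Nm)\quad\Longrightarrow\quad\rho^{\mathsf{COV}}_{\alpha_m+\delta_m}\le\epsilon.$$

The algorithm learns pairwise correlations between optimal actions. Codes with three-way dependencies end this phase. For a small absolute constant $c_0>0$, let
$$\Xi(n)=\exp\big(c_0(\ln\ln n)^2/\ln\ln\ln n\big).$$
This function eventually exceeds every power of $\ln n$.

**Theorem 5 (Intermediate Phase).**

*(a) If $\alpha>7/8$, $N$ is large enough, and $\tau\le\Xi(N)$, then $\rho_\alpha^{\mathsf{COV}}\ge(\alpha-7/8)/3$ for every $m$.*

*(b) If $\alpha>1-1/e$, $\min\{N,m\}$ is large enough in terms of $\alpha$, and $\tau\le\Xi(\min\{N,m\})$, then $\rho_\alpha^{\mathsf{COV}}\ge(\alpha-1+1/e)/4$.*

*(c) For every $m$ and $\epsilon>0$ there is $c>0$ such that $\rho_1^{\mathsf{COV}}\le\epsilon$ whenever $N$ is large enough and $\tau\ge N^{1-c}$.*

By (b), no frequency polylogarithmic in the instance size $Nm$ beats $1-1/e$ on all coverage tasks. By (c) and Theorem 2, coverage is nevertheless polynomially easier than general submodular coordination when $m$ is a large constant.

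## VI. Conclusion

**Summary.** The independence of team size in the guarantee of [1] extends exactly to the ratio $\alpha_m$. Higher ratios require faster re-planning, and the required growth can be logarithmic, intermediate, or linear in $N$.

**Future Work.** Three questions remain open.

*a) Few actions.* Theorem 2 needs $m\ge m_0(\alpha)$. We do not know whether the linear law starts immediately above $\alpha_m$ for each fixed $m$.

*b) Coverage.* We have not located the exact end of the logarithmic phase, nor closed the gap between Theorems 5(a) and 5(c).

*c) Geometry.* Our hard instances are combinatorial. Planar tasks with short-range sensors may obey milder laws.

## Appendix

### A. Two Reductions

**Lemma 1 (Epochs).** *Suppose there are a random joint action $O$ and random $f_1,\dots,f_L\in\mathcal F$ such that every algorithm has $\mathbb E[\alpha f_t(O)-f_t(A_t)]\ge\gamma N\ge0$ for all $t\le L$. Then $\rho_\alpha^{\mathcal F}\ge\gamma\min\{1,L/(3\tau)\}$.*

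*Proof.* Split time as evenly as possible into $\lfloor\Delta/N\rfloor+1$ epochs. This number lies between $T/(2\tau)$ and $T$, so each epoch has length at most $3\tau$. Run an independent copy of the instance in each epoch, truncating it or padding it with zero objectives. The comparator changes at most $\Delta$ actions. At least a $\min\{1,L/(3\tau)\}$ fraction of the steps are not padding. ∎

An instance with fewer agents or actions extends to $(N,m)$ as follows. Sum as many disjoint copies as fit, which uses at least $N/2$ agents, and make all other actions worthless. By monotonicity, we may assume that the used agents never select worthless actions.

**Lemma 2 (Restarts).** *Let $n_0$ be a positive integer. Suppose that for each horizon $n\ge n_0$, some algorithm has $\alpha$-regret at most $\epsilon Nn$ against every constant comparator. Then $\rho_\alpha^{\mathcal F}\le\epsilon+2n_0/\tau$ whenever $\tau\ge n_0$.*

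*Proof.* Restart on blocks with lengths in $[n_0,2n_0)$. Compare each block with its first comparator $O$. Since $f_t(O_t)\le f_t(O)+|O_t\setminus O|$, this costs at most $2n_0\Delta\le2n_0NT/\tau$ in total. ∎

### B. Proof of Theorem 1

**Part (a).** Condition on the past at step $t$, and let $g(z)=\mathbb Ef_t(R(z))$. Differentiation and submodularity give, respectively,
$$g'(z)=\sum_ap_a\,\mathbb Ef_t(a\mid R(z)),\qquad \sum_{a\in O_t}\mathbb Ef_t(a\mid R(z))\ge f_t(O_t)-g(z).$$
Therefore
$$\alpha_m\mathbb E\Big[\sum_{a\in O_t}r_a-\sum_ap_ar_a\Big]\ge\int_0^\kappa e^{z-\kappa}\big(f_t(O_t)-g-g'\big)\,dz=\alpha_mf_t(O_t)-g(\kappa). \tag{3}$$

Next, $g(\kappa)\le\mathbb Ef_t(A_t)$. To see this, replace $R(\kappa)\cap\mathcal V_i$ by agent $i$'s action, one agent at a time. Given the other agents' elements $S$, the expected gain from $R(\kappa)\cap\mathcal V_i$ is at most
$$\sum_{a\in\mathcal V_i}(1-e^{-\kappa p_a})f_t(a\mid S)\le\sum_{a\in\mathcal V_i}\pi_af_t(a\mid S).$$

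Step 4 is exponential weights over action sequences. Its prior starts uniformly and resamples uniformly with probability $\beta$ at each step. For any rewards in $[0,1]$, its regret to a sequence of prior mass $e^{-\Gamma}$ is at most $\Gamma/\lambda+\lambda T/8$ [20, Sec. 5.2]. A sequence with $\Delta_i$ changes has mass at least $m^{-1}(\beta/m)^{\Delta_i}(1-\beta)^T$. Hence
$$\sum_i\Gamma_i\le(N+\Delta)\ln\big(m(\tau+1)\big)+\frac{NT}\tau\le\frac{NT}\tau\ln(6m\tau).$$
Sum (3) over $t$ and substitute $\lambda$.

**Part (b).** Let $L=\lfloor\log_mN\rfloor$. The case $L=0$ is trivial. Index agents by $w\in\mathbb Z_m^L$ and actions by $\mathbb Z_m$. Draw independent uniform functions $x_1,\dots,x_L:\mathbb Z_m\to\mathbb Z_m$. In $O$, agent $w$ plays $\sum_sx_s(w_s)$.

At step $t$, group together the agents that agree outside coordinate $t$. Each group has $m$ unit targets indexed by $\mathbb Z_m$. Action $a$ of agent $w$ covers its group's target $a-x_t(w_t)+w_t$.

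Under $O$, agent $w$ covers target $w_t+\sum_{s\ne t}x_s(w_s)$, so all targets are covered. In contrast, $A_t$ is independent of $x_t$. Given $A_t$, the members of a group cover independent uniform targets, so the expected covered fraction is $\alpha_m$. Apply Lemma 1. ∎

### C. Submodular Functions with Many Peaks

Throughout this subsection, $0<\epsilon\le1/20$.

**Lemma 3 (Few Nearby Sets).** *Let the members of $\mathcal P\subseteq2^{\mathcal V}$ intersect pairwise in at most $\epsilon^6n$ elements. Let $x\in[0,1]^{\mathcal V}$ have total mass at most $Kn$, where $1\le K\le1/\epsilon$. Then fewer than $2K/\epsilon$ members have mass exceeding $\epsilon n$.*

*Proof.* Otherwise take $\ell=\lceil2K/\epsilon\rceil$ such members. Since $(\ell-1)\epsilon^6\le\epsilon$, their union has mass greater than $\ell\epsilon n-\binom\ell2\epsilon^6n\ge\ell\epsilon n/2\ge Kn$. ∎

**Lemma 4 (Many Peaks).** *Let $\mathcal P$ be any family of $n$-element subsets of $\mathcal V$ with pairwise intersections of size at most $\epsilon^6n$. There is $f\in\mathsf{SUB}$ such that:*

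*(i) $f(P)=\max_Sf(S)\ge(1-3\epsilon)n$ for all $P\in\mathcal P$;*

*(ii) $f(S)\le n(1-e^{-|S|/n})$ whenever $|S\cap P|\le2\epsilon n$ for all $P\in\mathcal P$.*

*Proof.* Put $K=1+\ln(1/\epsilon)$. Then $24K^2\epsilon^2\le1$, because this holds at $\epsilon=1/20$ and $K\epsilon$ increases with $\epsilon$. For $x\in[0,1]^{\mathcal V}$, let $s_B=\frac1n\sum_{a\in B}x_a$ and $s=s_{\mathcal V}$. We work on the region $s\le K$.

*Construction.* Let $\psi(y)=0$ for $y\le2\epsilon$, and
$$\psi(y)=-\ln(1-y+2\epsilon)-(y-2\epsilon)\qquad\text{for }2\epsilon<y\le1.$$
Then $\psi$ is $C^1$, $\psi'\ge0$, and $\psi''=(1+\psi')^2$ above $2\epsilon$.

Let $\chi$ be the $C^1$ piecewise quadratic step that is $0$ below $\epsilon$ and $1$ above $2\epsilon$, with $0\le\chi'\le2/\epsilon$ and $|\chi''|\le4/\epsilon^2$. Define
$$W=\frac12\sum_{\{P,Q\}}\chi(s_P)\chi(s_Q)\,s_{P\cap Q}^2,\qquad \Phi=(1+\epsilon)s+\sum_P\psi(s_P)-W,\qquad g=n(1-e^{-\Phi}),$$
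where the first sum is over unordered pairs of distinct members of $\mathcal P$. The term $W$ is small, but it restores submodularity for pairs of elements that lie in several peaks.

*Derivatives of $W$.* On functions, a subscript $a$ denotes $n\,\partial/\partial x_a$. First derivatives are Lipschitz. Along a segment in direction $b$, the second-derivative formulas below hold at all but finitely many points.

Fix $a,b\in\mathcal V$, possibly equal. By Lemma 3, at most $2K^2/\epsilon^2$ pairs contribute to the derivatives of $W$. For one pair, write $\omega=\chi(s_P)\chi(s_Q)$ and $v=s_{P\cap Q}\le\epsilon^6$. Then $|\omega_a|\le4/\epsilon$, $|\omega_{ab}|\le16/\epsilon^2$, and $v_a=\mathbf 1(a\in P\cap Q)$. Hence
$$|(\tfrac12\omega v^2)_a|\le\frac{2v^2}\epsilon+v\le2\epsilon^6,$$
$$(\tfrac12\omega v^2)_{ab}\ge\omega v_av_b-\frac{8v^2}{\epsilon^2}-\frac{8v}\epsilon\ge\omega v_av_b-12\epsilon^5.$$
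Let $\mathcal R=\{P: a,b\in P,\ s_P>2\epsilon\}$ and $r=|\mathcal R|$. Summing over pairs gives
$$|W_a|\le\epsilon/2,\qquad W_{ab}\ge\tbinom r2-\epsilon.$$

*Derivatives of $\Phi$.* Let $H(a)=1+\sum_{P\ni a}\psi'(s_P)\ge1$. Then $\Phi_a\ge H(a)+\epsilon/2$. Since $r-1\le\binom r2$,
$$\begin{aligned}\Phi_{ab}&\le\sum_{P\in\mathcal R}(1+\psi'(s_P))^2-\tbinom r2+\epsilon\\&\le\Big(1+\sum_{P\in\mathcal R}\psi'(s_P)\Big)^2+(r-1)-\tbinom r2+\epsilon\\&\le H(a)H(b)+\epsilon\ \le\ \Phi_a\Phi_b.\end{aligned}$$
So $\partial g/\partial x_a=e^{-\Phi}\Phi_a$ is positive and non-increasing in every coordinate. At the origin it equals $1+\epsilon$.

Let $M=\lceil n\ln(1/\epsilon)\rceil\le Kn$. On sets of size at most $M$, the function $g$ is therefore normalized, non-decreasing, and submodular, with marginals at most $1+\epsilon$.

*Extension to all sets.* Put $\theta=(1-2\epsilon)n$. Since $\Phi_a\ge1$, we have $\Phi\ge s$. Thus $g(S)\ge\theta$ when $|S|=M$. Define
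$$f(S)=\frac{\min\{g(S),\theta\}}{1+\epsilon}\ \text{ if }|S|\le M,\qquad f(S)=\frac\theta{1+\epsilon}\ \text{ otherwise}.$$
Consider the inequality $f(S\cup\{a\})+f(S\cup\{b\})\ge f(S)+f(S\cup\{a,b\})$ for distinct $a,b\notin S$. If $|S|\le M-2$, it holds because truncation preserves monotone submodularity. Otherwise, both terms on the left equal the maximum of $f$. Hence $f\in\mathsf{SUB}$.

*Values.* At $P\in\mathcal P$ we have $W=0$ and $\Phi\ge\ln\frac1{2\epsilon}$. So $g(P)\ge\theta$, which gives (i).

For $S$ as in (ii) with $|S|\le M$, we have $\Phi\le(1+\epsilon)s$. The claim follows from $1-e^{-(1+\epsilon)s}\le(1+\epsilon)(1-e^{-s})$. For $|S|>M$, use $\theta\le n(1-e^{-s})$. ∎

**Lemma 5 (Packing).** *Let $0<\eta<1$, $q\ge(e/\eta)^2$, and $k=\lfloor\eta n\rfloor+1$. Some code in $[q]^n$ has at least $q^{k/2}$ words, any two of which agree in at most $\eta n$ positions.*

*Proof.* The fraction of words that agree with a given word in at least $k$ positions is at most $\binom nkq^{-k}\le(e/(\eta q))^k\le q^{-k/2}$. Choose words greedily. ∎

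**Lemma 6 (Decoys).** *Let $\mathcal C$ be a family of joint actions of $n$ agents, with pairwise intersections of size at most $\epsilon^6n$. Let $O$ be uniform in a subfamily $\mathcal D$ with $|\mathcal D|\ge\epsilon^{-2L}$. Independently for each $t$, let $\mathcal P_t$ contain $O$, and each other member of $\mathcal C$ independently with probability $\epsilon^2$.*

*If $t\le L$ and $A_t$ depends only on $\mathcal P_1,\dots,\mathcal P_{t-1}$ and independent randomness, then*
$$\Pr\big[\,|A_t\cap P|>\epsilon n\text{ for some }P\in\mathcal P_t\,\big]\le4\epsilon.$$

*Proof.* By Lemma 3, the list of $P\in\mathcal C$ with $|A_t\cap P|>\epsilon n$ has at most $2/\epsilon$ members. The probability that a listed member other than $O$ lies in $\mathcal P_t$ is at most $2\epsilon$.

Now consider the null law, under which every member enters each $\mathcal P_s$ with probability $\epsilon^2$, independently of $O$. Under this law, $O$ is listed with probability at most $2/(\epsilon|\mathcal D|)$. The true law of $(O,\mathcal P_1,\dots,\mathcal P_{t-1})$ has density at most $\epsilon^{-2(t-1)}$ with respect to it. So $O$ is listed with true probability at most $2\epsilon$. ∎

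### D. Proof of Theorem 2

Set $\epsilon=(\alpha-1+1/e)/8\le1/20$, $\eta=\epsilon^6$, and $m_0=(e/\eta)^2$. Take $\mathcal C\subseteq[m]^N$ from Lemma 5. Since $|\mathcal C|\ge\sqrt m\ge\epsilon^{-2}$,
$$L\triangleq\Big\lfloor\frac{\ln|\mathcal C|}{2\ln(1/\epsilon)}\Big\rfloor\ge\frac{\epsilon^6N\ln m}{8\ln(1/\epsilon)}.$$
Draw $O$ and $\mathcal P_t$ as in Lemma 6, with $\mathcal D=\mathcal C$. Let $f_t$ be the function of Lemma 4 for $\mathcal P_t$. For $t\le L$, the two lemmas give
$$f_t(O)\ge(1-3\epsilon)N,\qquad\mathbb Ef_t(A_t)\le(1-1/e+4\epsilon)N.$$
Apply Lemma 1 with $\gamma=\epsilon$.

For the converse, exponential weights over the $m^N$ joint actions has regret at most $N\sqrt{nN\ln m/2}$ in $n$ steps [20]. Apply Lemma 2. ∎

### E. Proof of Theorem 3

The upper bound follows from Theorem 1(a), since $\tau\le m$ and the normalized regret is at most $1$. For the lower bound, we randomly disable actions, with a small hidden bias in favor of $O$.

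*Parameters.* Set
$$L=\lceil3\tau\rceil,\quad q=\lfloor\sqrt m\rfloor,\quad h=\Big\lceil\sqrt{32L/\ln q}\Big\rceil,\quad\epsilon=\frac1{100h},\quad\eta=\frac{\epsilon^6}2,\quad G=2h^3.$$
Form $G$ groups of $\lfloor N/G\rfloor$ agents. They contain $N'\ge N/2$ agents in total. We have $h=O(\sqrt\tau)$ and $1/\eta=O(\tau^3)$. The hypotheses therefore ensure $q\ge(e/\eta)^2$ and $\eta N'/2\ge G+2L$.

*Instance.* An action is a pair (label, symbol) in $[q]^2$. Lemma 5 provides at least $q^{G+2L}\ge q^G\epsilon^{-2L}$ symbol words of length $N'$. Give each $y\in[q]^G$ its own $\epsilon^{-2L}$ words, and attach label $y_j$ to all agents of group $j$. This defines a family $\mathcal D_y$ of joint actions. Let $\mathcal C=\bigcup_y\mathcal D_y$.

Draw $O$ uniformly from $\mathcal C$, and let $Y$ be its label vector. At each step, draw $\mathcal P_t$ as in Lemma 6. Independently, draw a mask $\xi_t\in\{0,1\}^{[G]\times[q]}$ as follows:

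- The entries $\xi_t(j,Y_j)$ equal $1$ on a uniform set of exactly $h^3+h^2$ groups.
- All other entries are independent fair bits.

Let $R_t$ be the set of actions whose (group, label) entry is $1$. Then $|O\cap R_t|=n\triangleq(1+1/h)N'/2$.

Since $\eta N'\le\epsilon^6n$, Lemma 4 applies to $\{P\cap R_t:P\in\mathcal P_t,\ |P\cap R_t|=n\}$. Call the resulting function $\phi_t$, and set $f_t(S)=\phi_t(S\cap R_t)$. Then $O$ maximizes $f_t$, and $f_t(O)\ge(1-3\epsilon)n$. We allow the algorithm to see $Z=(\xi_s,\mathcal P_s)_{s<t}$.

*The team misses all peaks.* Apply Lemma 6 conditionally on $Y$ and all masks. With probability at least $1-4\epsilon$, every $P\in\mathcal P_t$ has $|A_t\cap P|\le\epsilon N'\le2\epsilon n$. Let $X=|A_t\cap R_t|$. Lemma 4(ii) and the tangent bound $1-e^{-u}\le1-1/e+(u-1)/e$ give
$$\mathbb Ef_t(A_t)\le(1-1/e)n-\frac{n-\mathbb EX}e+4\epsilon n. \tag{4}$$

*The team misses the bias.* Consider the null law with fair masks and no planted member. Given $O$, the KL divergence of one step from this law is
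$$\ln\frac{2^G}{\binom G{h^3+h^2}}+2\ln\frac1\epsilon\le\frac G{h^2}+\ln(G+1)+2\ln(100h)\le16h.$$
Thus $I(Y;Z)\le I(O;Z)\le16hL$. The $Y_j$ are independent, so
$$\frac1G\sum_jI(Y_j;Z)\le\frac{8L}{h^2}\le\frac{\ln q}4.$$
By Fano's inequality, an agent of group $j$ selects label $Y_j$ with probability at most $(I(Y_j;Z)+\ln2)/\ln q$. Since $q\ge16$, these probabilities average at most $1/2$.

An action with the correct label lies in $R_t$ with probability $(1+1/h)/2$. Any other action does so with probability $1/2$. Hence $n-\mathbb EX\ge N'/(4h)$. By (4),
$$\mathbb E\big[(1-1/e)f_t(O)-f_t(A_t)\big]\ge\frac{N'}{4eh}-6\epsilon N'\ge\frac N{64h}.$$
Lemma 1 completes the proof, because $1/h=\Omega(\min\{1,\sqrt{\ln m/\tau}\})$. ∎

### F. Proof of Theorem 4

We learn a second-moment matrix, in the spirit of [21]. We then mix two roundings, as in MAX SAT algorithms [22].

*Relaxation.* For a distribution $\mu$ on joint actions, let $M=\mathbb E_\mu[\mathbf 1_A\mathbf 1_A^\top]$. This matrix is positive semidefinite with trace $N$. For nonempty $B\subseteq\mathcal V$, put $X=|A\cap B|$ and
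$$U_B(M)=\min\Big\{1,\ \mathbb E_\mu\Big[X-\frac{X(X-1)}{|B|}\Big]\Big\}.$$
The bracketed expression is $0$ at $X=0$ and at least $1$ for $1\le X\le|B|$. So $U_t=\sum_Bw_{t,B}U_B$ is concave in $M$, and $U_t(\mathbf 1_O\mathbf 1_O^\top)=f_t(O)$.

The expectation is linear in $M$. Its coefficient matrix is supported on $B\times B$, with diagonal entries $1$ and other entries $-1/|B|$. Since $\sum_{B\ni a}w_{t,B}\le1$, the function $U_t$ has symmetric supergradients with absolute row sums at most $2$. Their operator norm is therefore at most $2$.

We use the following standard result [23]. On any closed convex set of $d\times d$ positive semidefinite matrices of trace one, entropy regularization has regret $O(\sqrt{n\ln d})$ against any $n$ symmetric gain matrices of operator norm at most $1$. Applied to the matrices $M/N$, it yields online distributions $\mu_t$ such that, for every $O$,
$$\sum_{t\le n}U_t(M_t)\ge\sum_{t\le n}f_t(O)-CN\sqrt{n\ln(Nm)}. \tag{5}$$

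*Rounding.* Let $p$ be the diagonal of $M$. Fix $B$, and write $x=\sum_{a\in B}p_a$ and $U=U_B(M)\le\min\{1,x\}$. We may assume $x>0$.

Let $J$ be the probability that independent draws from (2) hit $B$. The probability of a miss is at most $\prod_{a\in B}(1-\pi_a)$. Also, $1-\pi_a\le e^{-\kappa p_a}(1-\sigma_i/m)$ for $a\in\mathcal V_i$. Hence, for any $i$ with $B\cap\mathcal V_i\ne\emptyset$,
$$J\ge1-e^{-\kappa x}+e^{-\kappa x}\sigma_i/m\ge\alpha_m\min\{1,x\}+e^{-\kappa x}\sigma_i/m. \tag{6}$$

Put $\zeta=1/(40m)$. There is $\gamma\in(0,1/4]$, depending only on $m$, such that $J\ge(\alpha_m+\gamma)U$ in each of the following cases.

1. *$|x-1|>\zeta$.* The ratio $(1-e^{-\kappa x})/\min\{1,x\}$ strictly decreases to $\alpha_m$ at $x=1$ and strictly increases afterwards.
2. *$|x-1|\le\zeta$ and $U<1-2\zeta$.* Here $J\ge\alpha_m(1-\zeta)$.
3. *$|x-1|\le\zeta$ and $|p_a-1/m|\ge\zeta/m$ for some $a\in B$.* By compactness, the corresponding $\sigma_i$ is at least a positive constant depending only on $m$. Apply (6).

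In the remaining case, $|B|(1-\zeta)/m\le x\le1+\zeta$, so $|B|\le2m$. Therefore
$$\mathbb E_\mu[X(X-1)]\le|B|(x-U)\le6m\zeta.$$
Bonferroni's inequality gives $\Pr_\mu[X\ge1]\ge1-\zeta-3m\zeta\ge0.9\ge\alpha_m+0.1$.

Now sample from $\mu$ with probability $\gamma/2$, and use the independent draws otherwise. In cases 1–3, $B$ is hit with probability at least $(\alpha_m+\gamma/2)U$. In the remaining case, it is hit with probability at least $(\alpha_m+\gamma/20)U$.

Thus $\mathbb Ef_t(A_t)\ge(\alpha_m+\delta_m)U_t(M_t)$ with $\delta_m=\gamma/20$. Combine this with (5) and Lemma 2. ∎

### G. Proof of Theorem 5

We use Grolmusz's theorem [14], in the form used in [15], [16]. Fix a product $M$ of two distinct primes. For all large $h$, there are $u_t,v_t\in\mathbb Z_M^h$, for $t\le L=\exp(\Omega(\ln^2h/\ln\ln h))$, such that:

- $\langle u_t,v_t\rangle=0$;
- for $s\ne t$, $\langle u_t,v_s\rangle$ is nonzero, and is $0$ or $1$ modulo each of the two primes.

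**Part (a).** Take $M=511$, so the off-diagonal products lie in $\{1,147,365\}$. Efremenko [15] exhibits a generator $\omega$ of $\mathbb F_{512}^*$ and a trinomial $Q(y)=\sum_{j=1}^3\lambda_jy^{b_j}$ with $Q(1)\ne0$ and $Q(\omega)=Q(\omega^{147})=Q(\omega^{365})=0$.

Index agents by $(j,w)\in[3]\times\mathbb Z_{511}^h$ and actions by $\mathbb F_2$. Draw $x\in\mathbb F_{512}^L$ uniformly. In $O$, agent $(j,w)$ plays
$$\operatorname{Tr}\Big(\lambda_j\sum_sx_s\omega^{\langle w,v_s\rangle}\Big),$$
where $\operatorname{Tr}$ is the trace to $\mathbb F_2$.

At step $t$, partition the agents into the triples $\{(j,w+b_ju_t):j\in[3]\}$, indexed by $w$. Under $O$, the actions in triple $w$ sum to
$$y_{t,w}=\operatorname{Tr}\big(Q(1)\,x_t\,\omega^{\langle w,v_t\rangle}\big).$$
This is a fair bit that depends only on $x_t$.

Give the triple four targets of weight $1/2$, namely the vectors $z\in\mathbb F_2^3$ of parity $y_{t,w}$. Action $a$ of member $j$ covers the two targets with $z_j=a$. A target is missed only if it is the complement of the action vector. So the triple covers four targets if its actions have parity $y_{t,w}$, and three otherwise.

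Since $A_t$ is independent of $x_t$, it covers an expected fraction $7/8$. The comparator covers everything, which is weight $2/3$ per used agent. Take the largest $h$ with $3\cdot511^h\le N$. Then $L\ge3\,\Xi(N)$ for small enough $c_0$, and Lemma 1 applies.

**Part (b).** Take $M=6$ and a finite field $\mathbb F$ of characteristic $3$. We use the two-server retrieval scheme of [16], in a simplified form (cf. [17]). For $x\in\mathbb F^L$ and $w\in\mathbb Z_2^h$, let
$$H_x(w)=\sum_sx_s(-1)^{\langle w,v_s\rangle}(1,v_s)\in\mathbb F^{h+1},\qquad D_t(y_0,y)=y_0-\langle u_t,y\rangle.$$
Vectors are reduced modulo $2$ or $3$ as the context requires. The factor $(1+(-1)^c)(1-c)$ vanishes modulo $3$ for $c\in\{1,3,4\}$. Hence
$$D_t(H_x(w))+D_t(H_x(w+u_t))=2x_t(-1)^{\langle w,v_t\rangle}. \tag{7}$$

Index agents by $(b,w)\in\{0,1\}^d\times(\mathbb Z_2^h)^d$ and actions by $(y^1,\dots,y^d)\in(\mathbb F^{h+1})^d$. Draw independent uniform $x^1,\dots,x^d\in\mathbb F^L$. In $O$, agent $(b,w)$ plays $(H_{x^j}(w^j))_{j\le d}$.

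At step $t$, group $w$ consists of the $k=2^d$ agents $(b,(w^j+b_ju_t)_{j\le d})$. An action of member $b$ receives a label $\ell\in\mathbb F^d$, where
$$\ell_j=\begin{cases}D_t(y^j),&b_j=0,\\2x_t^j(-1)^{\langle w^j,v_t\rangle}-D_t(y^j),&b_j=1.\end{cases}$$
By (7), all members of a group have the same label under $O$. The labeling at step $t$ depends only on $(x_t^j)_{j\le d}$, which is independent of $A_t$. So under $A_t$, two given members share a label with probability at most $1/|\mathbb F|$.

We now use Feige's partition system [5]. The targets of a group are all maps $\varphi:\mathbb F^d\to\{0,1\}^d$, with equal weights summing to $k$. Member $b$ with label $\ell$ covers the maps with $\varphi(\ell)=b$, which have total weight $1$.

Equal labels cover everything. Pairwise distinct labels cover a fraction $\alpha_k$. So $A_t$ covers an expected fraction at most $\alpha_k+k^2/|\mathbb F|$. Choose $d$ and $\mathbb F$, depending only on $\alpha$, so that this is at most the midpoint of $1-1/e$ and $\alpha$.

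The instance has $2^{d(h+1)}$ agents with $|\mathbb F|^{d(h+1)}$ actions each. We may therefore take $h=\Theta_\alpha(\ln\min\{N,m\})$. Apply Lemma 1.

**Part (c).** We combine subsampling, as in [24], with the information-theoretic analysis of Thompson sampling [25] and the minimax argument of [26].

Let $d=\lceil m/\epsilon\rceil$. Since $\sum_Bw_B|B|\le Nm$, deleting all $B$ with $|B|>d$ loses at most $\epsilon N$ per step. Rounding the weights down to multiples of $2^{-Nm}$ loses at most $1$ more. After these changes, the $n$-step game against a constant comparator is finite. By the minimax theorem, it suffices to bound the regret under any known prior on $(O,f_1,\dots,f_n)$. We draw $A_t$ from the posterior of $O$ given $f_1,\dots,f_{t-1}$.

For the analysis, let $Z$ contain each agent independently with probability $\phi=N^{-1/(4d)}$. For a joint action $S$, let $S_Z$ be its restriction to $Z$, and define
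$$\hat f(S_Z)=\sum_Bw_B\Big(1-(1-1/\phi)^{|S_Z\cap B|}\Big).$$
This estimator has mean $f(S)$. Changing one agent's membership in $Z$ changes it by at most $\phi^{-d}$. By the Efron–Stein inequality, its variance is at most $N\phi^{-2d}=N^{3/2}$. Clip it to $[0,N]$. Its mean absolute error is then at most $N^{3/4}$.

Given $Z$ and $f_{<t}$, the law of $(f_t,(A_t)_Z)$ is the product of the marginals of $(f_t,O_Z)$. Pinsker's inequality gives
$$\mathbb E[f_t(O)-f_t(A_t)]\le2N^{3/4}+N\sqrt{I(O_Z;f_t\mid Z,f_{<t})/2}.$$
By the chain rule, the information terms sum to at most $H(O_Z\mid Z)\le\phi N\ln m$. By the Cauchy–Schwarz inequality, the regret per agent and step on the original objectives is at most
$$\epsilon+\frac1N+2N^{-1/4}+\sqrt{\frac{\phi N\ln m}{2n}}.$$
This is at most $3\epsilon$ when $N$ is large and $n\ge\epsilon^{-2}N^{1-1/(4d)}\ln m$. For large $N$ and $\tau\ge N^{1-1/(8d)}$, Lemma 2 gives $\rho_1^{\mathsf{COV}}\le4\epsilon$. Rescale $\epsilon$. ∎
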